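# A necessary and sufficient condition for strong convergence of split feasibility iterations under all convex constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the iteration of Chang et al. for the multiple-set split feasibility problem in Hilbert spaces, under their assumptions and with a nonexpansive family of mappings. We prove that it converges strongly under every consistent additional convex constraint if and only if approximate solutions that converge weakly to a boundary point of the solution set converge strongly. For multi-valued mappings, the positive half uses sufficiently distant selections. If the condition fails, every method of Fejér type diverges in norm for a suitable constraint and starting point. In particular, alternating projections between a closed convex set $Q$ and every closed convex set meeting it converge in norm exactly when weak and norm convergence of sequences in $Q$ agree at each boundary point of $Q$.

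2020 *Mathematics Subject Classification.* 47H09, 47J25, 65J22, 90C25.

*Key words and phrases.* Split feasibility problem, semi-compactness, CQ algorithm, alternating projections, strong convergence, Hilbert space.

## 1. INTRODUCTION

Throughout, $H,H_1,H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is bounded and linear. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [9] asks for $x\in C$ with $Ax\in Q$. If a solution exists, Byrne's CQ algorithm [7],

$$x_{n+1}=P_C\big(x_n-\gamma A^*(I-P_Q)Ax_n\big),\qquad 0<\gamma<2/\|A\|^2,\tag{1.1}$$

converges weakly to one. For $A=I$ and $\gamma=1$, it is the method of alternating projections.

Strong convergence is known under compactness, uniform convexity or regularity hypotheses [2, 8, 12, 16]. It fails in the examples of Genel and Lindenstrauss [11] for nonexpansive mappings and of Hundal [13] for alternating projections; see also [3]. Bauschke and Tung [4] recently showed that even the Cesàro means of alternating projections can diverge in norm. These examples concern specially chosen data and leave open which of the sufficient conditions are needed (compare the discussion in [6]).

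Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$, with Hausdorff metric $\tilde H$, and let $F(\cdot)$ denote the fixed point set.

**Definition 1.1.** A mapping $S:H\to CB(H)$ is

(a) *nonexpansive* if $\tilde H(Sx,Sy)\le\|x-y\|$ for all $x,y$, and *quasi-nonexpansive* if $F(S)\neq\emptyset$ and this holds for $y\in F(S)$;

(b) *demiclosed at the origin* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$;

(c) *semi-compact* if each bounded sequence with $d(x_n,Sx_n)\to0$ has a strongly convergent subsequence.

The multiple-set problem considered in [10, 14] involves $S_i:H_1\to CB(H_1)$, $i\ge1$, and $T:H_2\to H_2$. Its solution set is

$$\Omega=\Big\{x\in\bigcap_{i\ge1}F(S_i):Ax\in F(T)\Big\}.$$

The following conditions are imposed.

**(C1)** Each $S_i$ is demiclosed at the origin, and $S_ip=\{p\}$ for all $p\in\bigcap_jF(S_j)$.

**(C2)** All powers of $T$ are $L$-Lipschitzian, where $L\ge1$, and $T$ is a *total asymptotically strict pseudocontraction*:

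$$\|T^nx-T^ny\|^2\le\|x-y\|^2+\kappa\|(I-T^n)x-(I-T^n)y\|^2+\mu_n\phi(\|x-y\|)+\xi_n .$$

Here $\kappa<1$, the nonnegative sequences $\{\mu_n\},\{\xi_n\}$ are summable, and $\phi$ is continuous and increasing with $\phi(0)=0$ and $\phi(t)\le M(1+t^2)$.

**(C3)** $\alpha_{i,n}\in(0,1)$, $\sum_{i\ge0}\alpha_{i,n}=1$, $\liminf_n\alpha_{0,n}\alpha_{i,n}>0$ for each $i\ge1$, $\gamma>0$ and $\gamma\|A\|^2<1-\kappa$.

Usually $\kappa\ge0$ is required. We also allow negative values, so that $T=P_Q$ has $\kappa=-1$.

**Theorem 1.1** (Chang et al. [10]). *Assume (C1)–(C3) with $\kappa\ge0$, that the $S_i$ are quasi-nonexpansive and that $\Omega\ne\emptyset$. Then the iteration*

$$y_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=\alpha_{0,n}y_n+\sum_{i\ge1}\alpha_{i,n}w_{i,n},\quad w_{i,n}\in S_iy_n,\tag{1.2}$$

*converges weakly to a point of $\Omega$. It converges strongly if some $S_i$ is semi-compact.*

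Khan, Abbas and Shehu [14] asked how to obtain strong convergence without compactness, and proposed pulling each iterate towards the origin. Their question leads to another.

**Question.** For which given mappings is such a modification needed, and how much compactness does the unmodified scheme require?

A single noncompact problem may behave well, as alternating projections between two subspaces do. We ask for strong convergence that persists when an arbitrary closed convex constraint $D$ is added:

$$x_1\in D,\qquad y_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=P_D\Big(\alpha_{0,n}y_n+\sum_{i\ge1}\alpha_{i,n}w_{i,n}\Big),\tag{1.3}$$

where $w_{i,n}\in S_iy_n$. This scheme contains both (1.1) and (1.2).

We answer the question in this sense for nonexpansive $S_i$. The exact condition is a joint form of semi-compactness, required only at boundary points of $\Omega$ (Theorem 3.2). Its necessity is the main point, and follows from a divergence theorem for a general class of methods (Theorem 3.1). We also obtain the following for consistent problems.

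- For a single-valued nonexpansive $S$ and $S_i=S$, scheme (1.2) converges strongly for all admissible $A,T$ if and only if $S$ is semi-compact. This is a converse of Theorem 1.1.
- For a fixed injective, nonsurjective $A$, algorithm (1.1) converges strongly for all $Q$ if and only if $C$ is boundedly compact.
- If $A$ has nonclosed range or infinite-dimensional kernel, and $\emptyset\ne A^{-1}(Q)\ne H_1$, then (1.1) diverges in norm for some $C$ and $x_1$.

A path of quarter circles lifted to rapidly decreasing heights is Hundal's idea [13]. What is new here is that such a path can be placed among the approximate solutions of an arbitrary given problem violating the condition, and that the iterates must follow it although they cannot be computed.

## 2. PRELIMINARIES

We write $B(z,R)$ for the closed ball.

**Definition 2.1.** A *residual* is a Lipschitz function $\rho:H\to[0,\infty)$ with $\Omega:=\rho^{-1}(0)\neq\emptyset$ and the following property:

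**(R)** if $\{x_n\},\{x_n'\}$ are bounded, $\rho(x_n)\to0$, $\rho(x_n')\to0$ and $t_n\in[0,1]$, then $\rho((1-t_n)x_n+t_nx_n')\to0$.

In particular, $\Omega$ is closed and convex. We call $\rho$ *compact at* $z\in\Omega$ if $x_n\rightharpoonup z$ and $\rho(x_n)\to0$ imply $x_n\to z$.

**Definition 2.2.** Fix a residual $\rho$ and $z\in\Omega$. A *method* assigns to each closed convex $D\ni z$ and each $x_1\in D\cap B(z,1)$ a set of sequences starting at $x_1$, called *runs*. It is of *Fejér type at $z$* if all runs lie in one ball $B(z,R)$, $R\ge1$, and each run admits numbers $a_n\ge0$ such that $V_n(p)=\|x_n-p\|^2+a_n$ satisfies the following.

**(F1)** For each $\varepsilon>0$ there are $N$ and $\eta>0$ such that $\rho(x_1)\le\eta$ implies $V_N(x_1)\le\varepsilon$.

**(F2)** For all $\varepsilon>0$ and $N$ there is $\eta>0$ such that $V_m(p)\le V_n(p)+\varepsilon$ whenever $n\le m\le N$, $p\in D\cap B(z,1)$ and $\rho(p)\le\eta$.

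**(F3)** For all $\varepsilon>0$, $N$ and weakly open $W\supset\Omega\cap B(z,R)$ there is $N'\ge N$ such that $\operatorname{conv}\{x_N,\dots,x_{N'}\}$ contains a point $x\in W$ with $d(x,D)\le\varepsilon$.

The numbers whose existence is asserted in (F1)–(F3) must be independent of $D$, $x_1$ and the run.

Conditions (F2) and (F3) are variants of the uniform Fejér monotonicity and lim inf bounds of Kohlenbach, Leuştean and Nicolae [15].

An *averaging matrix* $(\lambda_{ln})$ has nonnegative, finitely supported rows with sum $1$, and columns tending to $0$. The corresponding *means* are $\bar x_l=\sum_n\lambda_{ln}x_n$. Cesàro means are an example.

**Lemma 2.1.** *Let $0$ be a boundary point of a closed convex set $\Omega$. Then at least one of the following holds.*

(a) *Some unit vector $v$ satisfies $\langle v,\cdot\rangle\le0$ on $\Omega$.*

(b) *For every finite-dimensional subspace $E$ and $R,\varepsilon>0$, some unit vector $v\perp E$ satisfies $\langle v,\cdot\rangle<\varepsilon$ on $\Omega\cap B(0,R)$.*

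*Proof.* Take $y_n\notin\Omega$ with $y_n\to0$, and let $v_n$ be the unit vector in the direction of $y_n-P_\Omega y_n$. Then $\langle v_n,\cdot\rangle\le\|y_n\|$ on $\Omega$. We may assume that $\{v_n\}$ converges weakly. A nonzero limit gives (a). If the limit is zero, then $P_Ev_n\to0$, and normalizing $v_n-P_Ev_n$ for large $n$ gives (b). □

**Lemma 2.2.** *Let a residual $\rho$ with $\rho(0)=0$ fail to be compact at $0$. There is $r\in(0,1/2]$ such that, for every finite-dimensional subspace $E$ and $\tau>0$, some unit vector $u\perp E$ has $\rho(2ru)\le\tau$.*

*Proof.* There are $r\in(0,1/2]$ and $x_n\rightharpoonup0$ with $\rho(x_n)\to0$ and $\|x_n\|\ge2r$. By (R), we may rescale so that $\|x_n\|=2r$. Since $P_Ex_n\to0$ and $\rho$ is Lipschitz, it suffices to normalize $x_n-P_Ex_n$ for large $n$. □

Let $\Theta=\{(\theta_k)_{k\ge0}:\theta_k\ge0,\ \sum\theta_k\le1\}$, which is compact for coordinatewise convergence. If $q_k\rightharpoonup0$, then $\theta\mapsto\sum\theta_kq_k$ is continuous into the weak topology. Hence

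$$[q_k]:=\Big\{\sum_k\theta_kq_k:\theta\in\Theta\Big\}$$

is a bounded closed convex set containing $0$ and every $q_k$.

We next describe the path. Given $r\in(0,1/2]$ and $R\ge1$, put

$$\delta=\frac{r^2}{288R},\qquad\delta_k=2^{-k-1}\delta\quad(k\ge0),$$

and fix integers $m_j\ge1/\delta_j$. Split the indices $k=0,1,\dots$ into consecutive *blocks* of lengths $m_0,m_1,\dots$. Let $\{u_j\}_{j\ge0}$ be orthonormal. If $k$ has position $l\in\{0,\dots,m_j-1\}$ in block $j$, set

$$p_k=r\Big(\cos\frac{\pi l}{2m_j}\,u_j+\sin\frac{\pi l}{2m_j}\,u_{j+1}\Big)\in\operatorname{conv}\{0,2ru_j,2ru_{j+1}\}.\tag{2.1}$$

Then $\|p_k\|=r$ and $p_k\rightharpoonup0$. For fixed $i$, the number $\langle p_i,p_k\rangle$ is nondecreasing in $k\le i$ and nonincreasing in $k\ge i$. Thus $g_{ik}:=\langle p_i,p_k-p_{k+1}\rangle$ satisfies

$$g_{ik}\le0\ \ (i>k),\qquad g_{ik}\ge0\ \ (i\le k),\qquad\sum_{k\ge i}g_{ik}=r^2,\qquad\sum_kg_{kk}\le\sum_j\frac{\pi^2r^2}{8m_j}\le\frac\delta2.\tag{2.2}$$

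Also $\|x-p_k\|^2\to\|x\|^2+r^2$ for each $x$. Consequently,

$$\text{if }\|x_n-p_{k(n)}\|\le r/2\text{ and }k(n)\to\infty,\text{ then no subsequence of }\{x_n\}\text{ converges strongly.}\tag{2.3}$$

**Lemma 2.3.** *Let $\|q_k-p_k\|\le\delta_k$, $\{x_n\}\subset B(0,R)$, $a_n\ge0$ and $V_n(p)=\|x_n-p\|^2+a_n$. Let $c_k\ge0$ with $\sum c_k\le3\delta$. Suppose that $n_{-1}<n_0<n_1<\cdots$ satisfy $V_{n_{-1}}(q_0)\le\delta$ and, for all $k\ge0$,*

$$V_n(q_k)\le V_{n_{k-1}}(q_k)+\delta_k\quad(n_{k-1}\le n\le n_k),\qquad\langle x_{n_k},p_k-p_{k+1}\rangle\le c_k.$$

*Then $\|x_n-p_k\|\le r/4$ for $n_{k-1}\le n\le n_k$.*

*Proof.* We have $|V_n(q_k)-V_n(p_k)|\le4R\delta_k$. Put $E_k=V_{n_{k-1}}(p_k)$. Then $E_0\le3R\delta$, and $V_n(p_k)\le E_k+9R\delta_k$ for $n_{k-1}\le n\le n_k$. Since $\|p_k\|=\|p_{k+1}\|$,

$$E_{k+1}=V_{n_k}(p_k)+2\langle x_{n_k},p_k-p_{k+1}\rangle\le E_k+9R\delta_k+2c_k.$$

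Summation gives $V_n(p_k)\le3R\delta+9R\delta+6\delta\le18R\delta=r^2/16$. □

In the next two lemmas, (C1)–(C3) hold, the $S_i$ are nonexpansive and $\Omega\ne\emptyset$. Put $\rho_i(x)=\sup_{w\in S_ix}\|x-w\|$ and

$$\rho(x)=\|Ax-TAx\|+\sum_{i\ge1}2^{-i}\rho_i(x),\qquad\sigma(x)=\|Ax-TAx\|+\sum_{i\ge1}2^{-i}d(x,S_ix).\tag{2.4}$$

For single-valued mappings, $\rho=\sigma$. Nonexpansiveness gives

$$\|w-p\|\le\|x-p\|+\rho_i(p)\qquad(w\in S_ix,\ p\in H_1).\tag{2.5}$$

With $G_n=I-T^n$, condition (C2) gives

$$2\langle G_ny-G_nq,y-q\rangle\ge(1-\kappa)\|G_ny-G_nq\|^2-\mu_n\phi(\|y-q\|)-\xi_n,\tag{2.6}$$

$$\|G_ny\|\le nL\|G_1y\|,\qquad\|G_1y\|\le\|G_{n+1}y\|+L\|G_ny\|.\tag{2.7}$$

**Lemma 2.4.** *The function $\rho$ in (2.4) is a residual with zero set $\Omega$. For each weakly open $W\supset\Omega\cap B(z,R)$ there is $\tau>0$ such that $W$ contains every $x\in B(z,R)$ with $\sigma(x)\le\tau$.*

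*Proof.* By (2.5), each $\rho_i$ is $2$-Lipschitz, and by (C1) it vanishes on $\Omega$. So $\rho$ is finite and Lipschitz, with zero set $\Omega$.

For $x=(1-t)p+tp'$ and any $w$,

$$\|w-x\|^2=(1-t)\big(\|w-p\|^2-\|x-p\|^2\big)+t\big(\|w-p'\|^2-\|x-p'\|^2\big).$$

With (2.5), this proves (R) for each $\rho_i$, and dominated convergence proves it for the series.

Now let $\{q_l\},\{q_l'\}$ be bounded with $G_1q_l\to0$ and $G_1q_l'\to0$, and let $y_l=(1-t_l)q_l+t_lq_l'$. By (2.7), $G_nq_l\to0$ and $G_nq_l'\to0$ for fixed $n$. Add (2.6) for $(y_l,q_l)$ and $(y_l,q_l')$ with weights $1-t_l$ and $t_l$. The left side tends to $0$, so

$$(1-\kappa)\limsup_l\|G_ny_l\|^2\le M'\mu_n+\xi_n$$

for a constant $M'$. Letting $n\to\infty$ in the second inequality of (2.7) gives $G_1y_l\to0$. This proves (R).

If $q_l\rightharpoonup y$, the left side of (2.6) for $(y,q_l)$ also tends to $0$, and the same argument gives $Ty=y$. This is the demiclosedness principle of [17]. Together with (C1), it shows that weak limits of sequences with $\sigma\to0$ lie in $\Omega$. The last assertion follows by weak sequential compactness of the ball. □

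By the *parameters* we mean $\|A\|,L,\kappa,M,\gamma,\{\mu_n\},\{\xi_n\},\{\alpha_{i,n}\}$. By (C3), $\beta_i:=\inf_n\alpha_{i,n}>0$ for all $i\ge0$. Let $\tilde x_n$ be the point projected in (1.3), so that $x_{n+1}=P_D\tilde x_n$.

**Lemma 2.5.** *Let $\{x_n\}$ satisfy (1.3), $z\in\Omega\cap D$ and $\|x_1-z\|\le R_0$. There are constants $R,\Lambda\ge1$, a summable sequence $\chi_n\ge0$ and functions $\omega_n$ with $\omega_n(t)\to0=\omega_n(0)$ as $t\to0$, all depending only on $R_0$ and the parameters, such that:*

(a) *$\|x_n-z\|\le R$, and $\lim_n\|x_n-z\|$ exists;*

(b) $\displaystyle\sum_n\Big(\|x_{n+1}-x_n\|^2+\|x_n-y_n\|^2+\|Ax_n-TAx_n\|^2+\sum_{i\ge1}\beta_i\|y_n-w_{i,n}\|^2\Big)\le\Lambda$;

(c) *for $p\in B(z,1)$,*
$$\|\tilde x_n-p\|\le\min\Big\{\Lambda\|x_n-p\|,\ \big(\|x_n-p\|^2+\chi_n\big)^{1/2}\Big\}+\omega_n(\rho(p));$$

(d) *for all $\tau>0$ and $N$ there is $N'$, depending only on $\tau,N,R_0$ and the parameters, such that $\sigma(x_n)\le\tau$ for some $n\in[N,N']$.*

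*Moreover, $\{x_n\}$ converges weakly to a point of $\Omega\cap D$.*

*Proof.* Let $U_n=I-\gamma A^*G_nA$ and $c=\gamma(1-\kappa-\gamma\|A\|^2)>0$. By (2.6),

$$\|U_nx-U_np\|^2\le\|x-p\|^2-c\|G_nAx-G_nAp\|^2+\psi_n(1+\|x-p\|^2),\tag{2.8}$$

where $\psi_n=\gamma\big(M(1+\|A\|^2)\mu_n+\xi_n\big)$ is summable. Since $\|w_{i,n}-z\|\le\|y_n-z\|$, the formula for the squared norm of a convex combination yields

$$\|x_{n+1}-z\|^2+c\|G_nAx_n\|^2+\beta_0\sum_{i\ge1}\alpha_{i,n}\|y_n-w_{i,n}\|^2\le(1+\psi_n)\|x_n-z\|^2+\psi_n.$$

This proves (a) with $R^2=(1+R_0^2)\prod(1+\psi_n)$, and bounds the sums over $n$ of the second and third terms on the left. Then (b) follows from

$$\|x_n-y_n\|\le\gamma\|A\|\|G_nAx_n\|,\qquad\|x_{n+1}-x_n\|\le\|x_n-y_n\|+\Big(\sum_{i\ge1}\alpha_{i,n}\|y_n-w_{i,n}\|^2\Big)^{1/2},$$

$$\|G_1Ax_n\|\le\|G_{n+1}Ax_{n+1}\|+(1+L)\|A\|\|x_{n+1}-x_n\|+L\|G_nAx_n\|.$$

For $p\in B(z,1)$ we have $\rho_i(p)\le\min\{2,2^i\rho(p)\}$. By (2.5) and (2.7),

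$$\|\tilde x_n-p\|\le\|U_nx_n-U_np\|+\omega_n(\rho(p)),\qquad\omega_n(t):=\gamma\|A\|nLt+\sum_{i\ge1}\alpha_{i,n}\min\{2,2^it\}.$$

The $U_n$ have the common Lipschitz constant $1+\gamma\|A\|^2(1+L)$. This and (2.8) give (c), with $\chi_n=\psi_n(1+(R+1)^2)$.

Finally, $d(x_n,S_ix_n)\le\min\{2R,\ 2\|x_n-y_n\|+\|y_n-w_{i,n}\|\}$. After discarding a uniformly small tail of the series defining $\sigma$, we obtain from (b) both (d) and $\sigma(x_n)\to0$. Thus all weak cluster points lie in $\Omega\cap D$, and (a) with Opial's lemma gives weak convergence. □

## 3. MAIN RESULTS

We begin with the general divergence theorem.

**Theorem 3.1.** *Let $\rho$ be a residual that is not compact at some boundary point $z$ of its zero set $\Omega$. Let a method of Fejér type at $z$ and an averaging matrix be given. Then there are a bounded closed convex set $D\ni z$ and $x_1\in D\cap B(z,1)$ such that, for every run with these data, no subsequence of $\{x_n\}$ converges strongly and the means $\bar x_l$ do not converge strongly.*

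*If $\Omega$ has a supporting hyperplane at $z$, one can also arrange that $D\cap\Omega=\{z\}$.*

*Proof.* Assume $z=0$. Take $R$ from Definition 2.2 and $r$ from Lemma 2.2. These determine $\delta$, the $\delta_k$ and the blocks. The vectors $u_j$ remain to be chosen.

**Step 1: construction of $D$.** Let $N_{-1},\eta_{-1}$ be given by (F1) for $\varepsilon=\delta$. For $k=0,1,\dots$, make the following choices in order.

1. Choose a row $l_k$, later than those already chosen, with $\sum_{n<N_{k-1}}\lambda_{l_kn}\le\delta$. Choose $M_k>N_{k-1}$ beyond the support of this row.

2. Let $N_k\ge M_k$ be given by (F3) for $N=M_k$ and
$$W_k=\{x:\langle\nu_i,x\rangle<\delta_ih_i\text{ for all }i<k\},\qquad\varepsilon_k=\min\big(\{\delta_k\}\cup\{\delta_ih_i:i<k\}\big).$$
The earlier choices in item 4 ensure that $W_k\supset\Omega\cap B(0,R)$.

3. Let $\eta_k\le\eta_{k-1}$ be given by (F2) for $\varepsilon=\delta_k$ and $N=N_k$. Choose $h_k\in(0,\delta_k]$ with $\operatorname{Lip}(\rho)\,h_k\le\eta_k/2$.

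4. Choose a unit vector $\nu_k$ with $\langle\nu_k,\cdot\rangle<\delta_kh_k$ on $\Omega\cap B(0,R)$. If Lemma 2.1(a) holds, take the same vector $v$ for all $k$. Otherwise, use Lemma 2.1(b) to make $\nu_k$ orthogonal to all $\nu_i,u_j$ already chosen.

5. If $k$ is the last index of block $j$, choose $\tau_j>0$, smaller than its predecessors, such that $\rho\le\eta_k/2$ on $\operatorname{conv}\{0,x,x'\}$ whenever $x,x'\in B(0,1)$ and $\rho(x),\rho(x')\le\tau_j$. This is possible by (R). By Lemma 2.2, choose a unit vector $u_j$, orthogonal to all vectors already chosen, with $\rho(2ru_j)\le\tau_j$.

The $u_j$ are orthonormal, each $\nu_k$ is orthogonal to each $u_j$, and $\langle\nu_i,\nu_k\rangle\ge0$ for all $i,k$. Define $p_k$ by (2.1), and put

$$q_k=p_k+h_k\nu_k,\qquad D=[q_k],\qquad x_1=q_0.$$

By (2.1) and item 5, $\rho(p_k)\le\eta_k/2$. Hence

$$q_k\in D\cap B(0,1),\qquad\rho(q_k)\le\eta_k.\tag{3.1}$$

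In case (a) of Lemma 2.1, $\langle v,\sum\theta_kq_k\rangle=\sum\theta_kh_k>0$ for $\theta\ne0$. Thus $D\cap\Omega=\{0\}$ in that case.

**Step 2: passing from $p_k$ to $p_{k+1}$.** Fix a run and $k\ge0$. By item 2, some $x\in\operatorname{conv}\{x_{M_k},\dots,x_{N_k}\}$ lies in $W_k$ and is within $\varepsilon_k$ of a point $y=\sum\theta_iq_i\in D$. For $i<k$,

$$\theta_ih_i\le\langle\nu_i,y\rangle\le\langle\nu_i,x\rangle+\varepsilon_k\le2\delta_ih_i.$$

So $\theta_i\le2\delta_i$. Using (2.2) and $\|p_k-p_{k+1}\|\le1$, we get

$$\langle x,p_k-p_{k+1}\rangle\le\sum_i\theta_ig_{ik}+\delta_k\le g_{kk}+2\sum_{i<k}\delta_ig_{ik}+\delta_k=:c_k.$$

By (2.2), $\sum c_k\le\delta/2+2r^2\delta+\delta\le2\delta$. Since $x$ is a convex combination of iterates, some $n_k\in[M_k,N_k]$ satisfies $\langle x_{n_k},p_k-p_{k+1}\rangle\le c_k$.

**Step 3: the run follows the path.** Put $n_{-1}=N_{-1}$. By (3.1), (F1) and (F2), all hypotheses of Lemma 2.3 hold. Therefore $\|x_n-p_k\|\le r/4$ for $n_{k-1}\le n\le n_k$, and (2.3) excludes strongly convergent subsequences.

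This range of $n$ contains $[N_{k-1},M_k]$. By item 1,

$$\|\bar x_{l_k}-p_k\|\le r/4+(R+r)\delta\le r/2.$$

By (2.3), the means do not converge strongly either. □

Call the selections in (1.2) or (1.3) *distant* if $\|y_n-w_{i,n}\|\ge\frac12\rho_i(y_n)$ for all $i,n$. Such selections always exist, and for single-valued mappings the requirement is automatic.

**Theorem 3.2.** *Assume (C1)–(C3), that the $S_i$ are nonexpansive and that $\Omega\ne\emptyset$. The following are equivalent.*

(i) *The residual $\rho$ in (2.4) is compact at every boundary point of $\Omega$.*

(ii) *For every closed convex $D$ meeting $\Omega$ and every $x_1\in D$, each sequence (1.3) with distant selections converges strongly to a point of $\Omega\cap D$.*

(iii) *For every such $D$ and $x_1$, at least one choice of selections makes (1.3) converge strongly.*

*If (i) fails, the conclusion of Theorem 3.1 holds for (1.3), with one pair $D,x_1$ serving for all selections.*

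*Proof.* (i)⇒(ii). By Lemma 2.5, $x_n\rightharpoonup z\in\Omega\cap D$. We apply that lemma with this $z$.

*Case 1: $z$ is a boundary point of $\Omega$.* By Lemma 2.5(b),

$$\rho_i(x_n)\le2\|x_n-y_n\|+2\|y_n-w_{i,n}\|\to0$$

for each $i$, and $\|Ax_n-TAx_n\|\to0$. Since $\rho_i(x_n)\le2R$, we have $\rho(x_n)\to0$. Now (i) gives $x_n\to z$.

*Case 2: $B(z,\eta)\subset\Omega$ for some $\eta\in(0,1]$.* We use the classical interior point argument for Fejér monotone sequences (see [2]). Let $b_n=\tilde x_n-x_n$. By Lemma 2.5(c), $\|\tilde x_n-p\|^2\le\|x_n-p\|^2+\chi_n$ for $p\in B(z,\eta)$. Take $p=z-\eta b_n/\|b_n\|$, or $p=z$ if $b_n=0$. Since $\|x_{n+1}-z\|\le\|\tilde x_n-z\|$, we obtain

$$2\eta\|b_n\|\le\|x_n-z\|^2-\|x_{n+1}-z\|^2+\chi_n.$$

Hence $\sum\|x_{n+1}-x_n\|\le\sum\|b_n\|<\infty$, and $x_n\to z$.

(ii)⇒(iii) is immediate.

(iii)⇒(i). By Theorem 3.1, it suffices to show that (1.3), with all selections allowed, is of Fejér type at each $z\in\Omega$. Apply Lemma 2.5 with $R_0=1$ and put $a_n=\sum_{l\ge n}\chi_l$. None of the constants depends on $D$. For $p\in D$, we may replace $\tilde x_n$ by $x_{n+1}$ in Lemma 2.5(c).

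For (F1), choose $N$ with $a_N\le\varepsilon/2$. The inequality

$$\|x_{n+1}-x_1\|\le\Lambda\|x_n-x_1\|+\omega_n(\rho(x_1))$$

gives $\|x_N-x_1\|^2\le\varepsilon/2$ when $\rho(x_1)$ is small enough.

For (F2), squaring the other bound in (c) gives

$$V_{n+1}(p)\le V_n(p)+2\big((R+1)^2+\chi_n\big)^{1/2}\omega_n(\rho(p))+\omega_n(\rho(p))^2.$$

The sum of the first $N$ error terms tends to $0$ with $\rho(p)$.

Finally, (F3) follows from Lemma 2.5(d), Lemma 2.4 and $x_n\in D$. □

We now fix the $S_i$ and let the split constraint vary. Interior points are then no longer exempt.

**Theorem 3.3.** *Fix nonexpansive $S_i$ satisfying (C1), with $C=\bigcap F(S_i)\ne\emptyset$, and weights as in (C3). The following are equivalent.*

(i) *$\rho_S=\sum_i2^{-i}\rho_i$ is compact at every point of $C$.*

(ii) *For all $H_2,A,T,\gamma$ satisfying (C2) and (C3) with $\Omega\neq\emptyset$, every sequence (1.2) with distant selections converges strongly.*

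*If (i) fails, divergence occurs with $T$ a metric projection. If all $S_i$ equal one single-valued nonexpansive mapping $S$, then (i) holds exactly when $S$ is semi-compact.*

*Proof.* Since $\rho\ge\rho_S$, Theorem 3.2 with $D=H_1$ gives (i)⇒(ii).

Suppose that $\rho_S$ is not compact at $z\in C$, and fix a unit vector $e$. The residual

$$\rho'(x)=|\langle e,x-z\rangle|+\rho_S(x)$$

is not compact at $z$. Its zero set lies in a hyperplane, so $z$ is a boundary point of that set. For closed convex $D\ni z$, consider (1.2) with

$$H_2=H_1\times\mathbb R,\qquad Ax=(x,\langle e,x\rangle),\qquad T=P_{D\times\{\langle e,z\rangle\}},\qquad\gamma=1/4.$$

The parameters do not depend on $D$, and

$$\|Ax-TAx\|^2=d(x,D)^2+\langle e,x-z\rangle^2.$$

Thus the residual (2.4) equals $\rho'$ on $D$, and Lemma 2.5(c) gives (F1) and (F2) for $\rho'$ as before.

Lemma 2.5(d) provides, within a number of steps independent of $D$, an iterate at which $d(x,D)$ and $|\langle e,x-z\rangle|+\sum2^{-i}d(x,S_ix)$ are both as small as we wish. Lemma 2.4, applied to the fixed problem with split constraint $\langle e,x\rangle=\langle e,z\rangle$, then gives (F3). By Theorem 3.1, (ii) fails.

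The last assertion follows from weak compactness of balls and demiclosedness of $S$. □

For the CQ algorithm, the operator $A$ can be fixed as well.

**Theorem 3.4.** *Let $A\ne0$ be injective and not surjective, let $0<\gamma<2/\|A\|^2$, and let $C\subset H_1$ be nonempty, closed and convex. Then (1.1) converges strongly for every closed convex $Q$ meeting $A(C)$ and every $x_1$ if and only if $C$ is boundedly compact.*

*Proof.* Sufficiency follows from weak convergence. Suppose that $C$ is not boundedly compact. After a translation, $0\in C$ and the residual $d(\cdot,C)$ is not compact at $0$.

Take $R=1$ and $r$ from Lemma 2.2. By that lemma and convexity of the distance, we can choose orthonormal $u_j$ so that $d(p_k,C)\le\delta_k$ for all $k$. Fix a unit vector $e\notin A(H_1)$, and put

$$q_k=P_Cp_k,\qquad Q=[Aq_k+h_ke],\qquad x_1=q_0,\qquad c_k=g_{kk}+2\delta_k.$$

The heights $h_k\in(0,\delta_k]$ are chosen below. Note that $\sum c_k\le3\delta$.

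We claim that, once $h_0,\dots,h_{k-1}$ are fixed, there is $\varepsilon_k>0$ such that, for any choice of the later heights,

$$\|x\|\le1,\quad d(Ax,Q)\le\varepsilon_k\quad\Longrightarrow\quad\langle x,p_k-p_{k+1}\rangle\le c_k.\tag{3.2}$$

Otherwise, there are $x^l\in B(0,1)$ violating the conclusion, $\theta^l\in\Theta$ and $s_l\in[\sum_{i<k}\theta_i^lh_i,1]$ with $Ax^l-\sum_i\theta_i^lAq_i-s_le\to0$. Passing to subsequences, let $x^l\rightharpoonup x$, $\theta^l\to\theta$ and $s_l\to s$. Then $A(x-\sum\theta_iq_i)=se$. The choice of $e$ forces $s=0$, so $\theta_i=0$ for $i<k$. Injectivity gives $x=\sum_{i\ge k}\theta_iq_i$. By (2.2), $\langle x,p_k-p_{k+1}\rangle\le g_{kk}+\delta_k<c_k$, a contradiction.

Put $c=\gamma(2-\gamma\|A\|^2)$ and $N_{-1}=1$. Recursively, take $\varepsilon_k$ from (3.2), set $N_k=N_{k-1}+\lceil1/(c\varepsilon_k^2)\rceil$, and choose $h_k\in(0,\delta_k]$ with $2\gamma\|A\|N_kh_k\le\delta_k$.

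Since $0\in Q$, inequality (2.8) with $T=P_Q$ gives $\|x_n\|\le r$ and $c\sum_nd(Ax_n,Q)^2\le1$. So (3.2) applies to $x_{n_k}$ for some $n_k\in(N_{k-1},N_k]$.

The iteration mapping in (1.1) is nonexpansive and moves $q_k$ by at most $\gamma\|A\|h_k$. Since $\|x_n-q_k\|\le2r\le1$,

$$\|x_{n+1}-q_k\|^2\le\|x_n-q_k\|^2+2\gamma\|A\|h_k.$$

Lemma 2.3 applies with $a_n=0$ and $n_{-1}=1$, and (2.3) completes the proof. □

**Corollary 3.5.** *Let $Q\subset H$ be nonempty, closed and convex. The following are equivalent.*

(i) *$(P_DP_Q)^nx$ converges strongly for every $x\in H$ and every closed convex $D$ meeting $Q$.*

(ii) *Every sequence in $Q$ that converges weakly to a boundary point of $Q$ converges strongly.*

*If $Q$ has empty interior, these conditions hold exactly when $Q$ is boundedly compact. If they fail, $D$ and $x$ can be chosen so that the Cesàro means also diverge in norm.*

*Proof.* Apply Theorem 3.2 with $S_i=I$, $A=I$, $T=P_Q$ and $\gamma=1$. Then $\Omega=Q$ and $\rho=d(\cdot,Q)$. Replacing $x_n$ by $P_Qx_n$ shows that compactness of $\rho$ at boundary points is condition (ii). Any starting point enters $D$ after one step. If $Q$ has empty interior, all its points are boundary points. □

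Thus the hyperplane in Hundal's example can be replaced, with a suitable second set, by exactly those closed convex sets that violate (ii). These include the positive cone and the box $\{0\le x\le1\}$ in $L^2[0,1]$.

**Corollary 3.6.** *Let $A$ have nonclosed range or infinite-dimensional kernel, and let $Q$ be closed and convex with $\emptyset\ne A^{-1}(Q)\ne H_1$.*

(a) *For each $\gamma\in(0,2/\|A\|^2)$ there are a bounded closed convex $C$ meeting $A^{-1}(Q)$ and $x_1\in C$ for which neither (1.1) nor its Cesàro means converge strongly.*

(b) *For each $\gamma\in(0,1/\|A\|^2]$ there are a bounded closed convex $C$ meeting $A^{-1}(Q)$ and $x_1\in C$ for which the FISTA acceleration [5] of (1.1) does not converge strongly.*

*In particular, for any $A\neq0$ and $b\in A(H_1)$, algorithm (1.1) with $Q=\{b\}$ converges strongly for all consistent $C$ and all $x_1$ if and only if $A$ has closed range and finite-dimensional kernel.*

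*Proof.* The operator $A$ is not bounded below on any closed subspace of finite codimension. Hence $Au_n\to0$ for some orthonormal sequence. The residual $\rho(x)=d(Ax,Q)$ is therefore compact at no point of $A^{-1}(Q)$, and this set has a boundary point $z$. Theorem 3.2 gives (a).

For (b), let $t_0=0$ and let $t_n\ge1$ solve $t_n^2-t_n=t_{n-1}^2$. With constraint $D$ and $\zeta_1=x_1\in D\cap B(z,1)$, FISTA reads

$$y_n=x_n+\frac{\zeta_n-x_n}{t_n},\qquad x_{n+1}=P_D\big(y_n-\gamma A^*(I-P_Q)Ay_n\big),\qquad\zeta_{n+1}=x_n+t_n(x_{n+1}-x_n).$$

The proximal gradient inequality [5, Lemma 2.3] for $\rho^2/2$ states that

$$\gamma\big(\rho(x_{n+1})^2-\rho(u)^2\big)\le\|y_n-u\|^2-\|x_{n+1}-u\|^2\qquad(u\in D).$$

For $p\in D$, take $u=x_n+(p-x_n)/t_n$, multiply by $t_n^2$ and use convexity of $\rho^2$. We obtain

$$V_{n+1}(p)\le V_n(p)+\gamma t_n\rho(p)^2,\qquad V_n(p):=\|\zeta_n-p\|^2+\gamma t_{n-1}^2\rho(x_n)^2.$$

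So the runs $\{\zeta_n\}$ lie in $B(z,1)$ and satisfy (F1), with $N=1$, and (F2). Moreover,

$$\rho(x_{n+1})^2\le\frac1{\gamma t_n^2},\qquad x_{n+1}=\frac1{t_n^2}\sum_{l=1}^nt_l\zeta_{l+1}\in D.$$

Deleting the first $N$ terms of this convex combination and renormalizing changes it by at most $2t_N^2/t_n^2$. Since $t_n\to\infty$, Lemma 2.4 gives (F3). The iterates $x_{n+1}$ are means of $\{\zeta_n\}$ for a fixed averaging matrix, so Theorem 3.1 proves (b).

Finally, if $A$ has closed range and finite-dimensional kernel, then $x_n\rightharpoonup z$ and $Ax_n\to Az$ imply $x_n\to z$. Theorem 3.2 and (a) give the last assertion. □

**Remark 3.1.** Necessity in Theorems 3.2 and 3.3 does not extend to all quasi-nonexpansive mappings. On $\ell^2$, with standard basis $\{e_j\}$, let

$$Sx=s(x)x,\qquad s(x)=\sum_{j\ge1}(1-1/j)\max\{0,1-4\|x-e_j\|\}.$$

This mapping is continuous and quasi-nonexpansive, and $F(S)=\{0\}$. If $\|y_n-Sy_n\|\to0$ and $\liminf\|y_n\|>0$, then $\|y_n-e_{j_n}\|\to0$ for some $j_n\to\infty$. So $S$ is demiclosed at the origin. It is not semi-compact, because $\|e_j-Se_j\|=1/j$.

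Lemma 2.5(a) and (b) use only quasi-nonexpansiveness. For any consistent instance of (1.3) with $S_i=S$, they show that $\|y_n\|$ converges, $\|y_n-Sy_n\|\to0$ and $\|y_{n+1}-y_n\|\to0$. A positive limit would force $j_n$ both to tend to infinity and to be eventually constant. Hence the iterates always converge strongly to $0$.

**Remark 3.2.** Suppose that $\rho$ fails to be compact at a boundary point $z$ of $\Omega$. By Theorem 3.1, a method that converges strongly under all constraints cannot be of Fejér type at $z$. Some departure from Fejér monotonicity, such as the pull towards the origin proposed in [14], is therefore needed for each such problem.

## REFERENCES

[1] Bauschke, H. H. and Combettes, P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017 (general background, including Opial's lemma)

[2] Bauschke, H. H. and Borwein, J. M., *On projection algorithms for solving convex feasibility problems*, SIAM Rev., **38** (1996), 367–426

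[3] Bauschke, H. H., Matoušková, E. and Reich, S., *Projection and proximal point methods: convergence results and counterexamples*, Nonlinear Anal., **56** (2004), 715–738

[4] Bauschke, H. H. and Tung, T. T., *A family of alternating projection examples whose Cesàro means fail to converge strongly*, arXiv:2611.14829 (2026)

[5] Beck, A. and Teboulle, M., *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., **2** (2009), 183–202

[6] Borwein, J. M., Sims, B. and Tam, M. K., *Norm convergence of realistic projection and reflection methods*, Optimization, **64** (2015), 161–178

[7] Byrne, C., *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems, **18** (2002), 441–453

[8] Cegielski, A., Reich, S. and Zalas, R., *Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators*, Optimization, **69** (2020), 605–636

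[9] Censor, Y. and Elfving, T., *A multiprojection algorithm using Bregman projections in a product space*, Numer. Algorithms, **8** (1994), 221–239

[10] Chang, S. S., Joseph Lee, H. W., Chan, C. K., Wang, L. and Qin, L. J., *Split feasibility problem for quasi-nonexpansive multi-valued mappings and total asymptotically strict pseudo-contractive mapping*, Appl. Math. Comput., **219** (2013), 10416–10424

[11] Genel, A. and Lindenstrauss, J., *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86

[12] Gubin, L. G., Polyak, B. T. and Raik, E. V., *The method of projections for finding the common point of convex sets*, USSR Comput. Math. Math. Phys., **7** (1967), No. 6, 1–24

[13] Hundal, H. S., *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61

[14] Khan, A. R., Abbas, M. and Shehu, Y., *A general convergence theorem for multiple-set split feasibility problem in Hilbert spaces*, Carpathian J. Math., **31** (2015), No. 3, 349–357

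[15] Kohlenbach, U., Leuştean, L. and Nicolae, A., *Quantitative results on Fejér monotone sequences*, Commun. Contemp. Math., **20** (2018), 1750015

[16] Petryshyn, W. V., *Construction of fixed points of demicompact mappings in Hilbert space*, J. Math. Anal. Appl., **14** (1966), 276–284

[17] Yang, L., Chang, S. S., Cho, Y. J. and Kim, J. K., *Multiple-set split feasibility problems for total asymptotically strict pseudocontractions mappings*, Fixed Point Theory Appl., **2011** (2011), Article 77
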